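# Cargo tunnel scheduling without unloading times: Approximation schemes for unit loads under spare capacity or small shuttles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cargo tunnel links a depot to inner-city hubs with limited storage, and each departure slot offers one shuttle of limited capacity. The cargo tunnel scheduling problem assigns shipments to slots so that the total occupation time of the shuttles is minimized. Feasibility is NP-hard to decide if shipments differ in size or unloading takes time. The remaining case, with unit loads and no unloading times, is strongly NP-hard to optimize. We give the first approximation schemes for this case. Both are deterministic, allow any number of hubs, and respect all due dates, shuttle capacities, and hub capacities. The first runs in polynomial time for arbitrary shuttle capacity, provided that demand over long stretches of slots stays a fixed percentage below capacity. The second needs no spare capacity and runs in quasi-polynomial time if the shuttle capacity is polylogarithmic. Both meet an optional limit on the number of shuttles up to a factor $1+\varepsilon$. For differently-sized shipments without unloading times, we obtain the same cost guarantee in polynomial time if shuttles are enlarged by a factor $1+\varepsilon$ and shuttles and hubs get room for one more shipment.

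**Keywords:** Last-mile delivery; Cargo tunnel; Scheduling; Hard capacities; Approximation scheme.

## 1 Introduction

Cargo tunnels are meant to take freight off city streets. They are expensive to build, so much depends on how well their shuttles are loaded. Goods for distant hubs should travel together, because then few shuttles have to make the long trip. Due dates, small hubs, and a timetable with one shuttle per slot all stand in the way.

Sikora, Boysen, and Briskorn [16] formalize this conflict as the cargo tunnel scheduling problem (CTSP). They prove that feasibility is strongly NP-hard to decide with differently-sized shipments, and also with positive unloading times. With either feature, no polynomial algorithm can guarantee even a feasible solution unless P = NP. Without these features, they show that minimizing occupation time is still strongly NP-hard. Their exact methods for the full model prove optimality for 14% of the instances with 60 shipments, and they call for better exact and heuristic methods.

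These results do not tell us whether *nearly* optimal use of a tunnel is hard to plan. We show that, for unit loads and no unloading times, any desired accuracy can be guaranteed in two broad regimes. Our contributions are as follows:

- We give a polynomial-time approximation scheme (PTAS) for tunnels with a fixed margin of spare capacity over long stretches of slots. Short peaks may fill the tunnel completely. The shuttle capacity and the number of hubs are part of the input.
- We give a scheme that needs no margin. It is quasi-polynomial if the shuttle capacity is at most polylogarithmic.
- We extend the polynomial scheme to all feasible instances without unloading times, including those with differently-sized shipments, at the price of a bounded capacity excess.

If the number of shuttles is limited, each algorithm may exceed the limit by a factor $1+\varepsilon$. With exact capacities, we do not settle instances that have both large shuttles and no margin.

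Section 2 discusses earlier work. Section 3 defines the problem and states the theorems. Sections 4 and 5 develop the two schemes, and Section 6 concludes.

## 2 Literature review

We review (i) tunnel scheduling, (ii) batching with interval compatibilities, (iii) slots with hard capacities, and (iv) the techniques we build on.

(i) Boysen et al. [3] coordinate a tunnel with the tours of a delivery person. Boysen et al. [4] minimize the number of shuttles in polynomial time for unit loads and no unloading times. The occupation time objective is due to Sikora et al. [16]. We know of no earlier nontrivial approximation guarantee for it.

(ii) The closest related problem is capacitated max-batching. Weighted intervals are partitioned into cliques of bounded size, and each clique costs its largest weight. Without the size bound, the problem is polynomial [10]. With it, Correa and Megow [6] obtain a constant factor. Nonner [14] proves NP-hardness and gives a PTAS for constant capacity. Lu et al. [13] treat an online relative with delay costs. In these models, any number of batches may leave at the same time, so excess jobs can always go into an additional batch. A tunnel does not allow this. Moving one shipment may displace a long chain of others, and the optima of the two models can differ by a factor close to the shuttle capacity (Section 3.1).

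(iii) Even et al. [8] and Chang et al. [5] give exact algorithms for opening capacitated slots to serve unit jobs with time windows. There, the price of an open slot does not depend on which jobs it serves. In CTSP it does.

(iv) We use linear grouping [9], shifting [1], pessimistic estimators [15], and the covering argument behind the Hardy–Littlewood maximal inequality. The compression of backlogs in Section 4.1 is similar in spirit to exponential histograms [7]. Section 5 follows Bansal et al. [2] in guessing a coarse description of the jobs that cross a cut. Our main work lies in controlling the resulting errors so that they can be removed when no additional shuttle is available.

## 3 Problem description

### 3.1 Problem characterization, example, and assumptions

We adopt the model of [16]. One shuttle of capacity $C^V$ can depart at each time in a given list $I$, and at most $C^I$ shuttles may be hired. Hub $h$ has position $p_h>0$ and storage capacity $C^H_h$. Shipment $s\in S$ has size $c_s$, destination $h_s$, and due date $d_s$. All data are integers.

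We assume throughout that unloading takes no time. A shipment leaving at time $i$ then arrives at time $i+Tp_{h_s}$, where $1/T$ is the travel speed. It must arrive by $d_s$, and it occupies storage from its arrival up to and including $d_s$.

A hired shuttle costs $Tp_h$, where $h$ is its farthest destination. Our results remain valid if a common nonnegative fee is added for each hired shuttle. A *unit instance* has $c_s=1$ for all $s$.

*Example:* Let $T=1$, $C^V=C$, and $I=\{1,\dots,C\}$. A hub at position 1 stores $C-1$ units, and $C-1$ of its shipments are due at each of the times $2,\dots,C+1$. A large hub at position $w>1$ needs $C$ shipments with late due dates. Every shuttle has exactly one place left for the far hub, so the optimum is $Cw$. If two shuttles could share a slot, a cost of $C+w$ would suffice.

### 3.2 Problem definition

Unit instances can be expressed by time windows. There are slots $1,\dots,m$, a capacity $C=C^V$, a bound $N=\min\{C^I,m\}$, and $n$ jobs. Job $j$ has a weight $w_j>0$ and a *window* $W_j$, which is an interval of slots.

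An *assignment* $A$ puts each job into a slot of its window. The *load* of a slot is its number of jobs. Its *reach* is the largest weight of these jobs, or zero if it is empty. The cost $Z(A)$ is the sum of all reaches. A *schedule* is an assignment with loads at most $C$. We write OPT for the least cost of a schedule that uses at most $N$ slots.

Each shipment becomes a job whose weight is the cost of a trip to its hub. Number the shipments of hub $h$ by nondecreasing due date, put $d_k=-\infty$ for $k\le0$, and give shipment $k$ the window
$$\{i\in I:\ d_{k-C^H_h}<i+Tp_h\le d_k\}.$$
For hubs of capacity one, these windows appear in the proof of [16, Theorem 3].

**Lemma 1.** *Every assignment respects all due dates and hub capacities. Conversely, every feasible solution of a unit instance becomes a schedule after permuting shipments that have the same destination.*

*Proof.* Let $e(\tau)$ count the due dates at hub $h$ before time $\tau$. If no shipment is late, the stock at time $\tau$ is the number of arrivals up to $\tau$ minus $e(\tau)$. Under an assignment, shipment $k$ can have arrived by $\tau$ only if $k\le e(\tau)+C^H_h$. This proves the first claim.

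For the second, permute the shipments of $h$ so that they arrive in the order of their numbers. No shipment becomes late and no stock changes. If shipment $k$ arrives at $\tau$, then $k-e(\tau)\le C^H_h$, so $d_{k-C^H_h}<\tau$. ∎

For an interval $J$, let $D(J)$ count the jobs with $W_j\subseteq J$. For a vector $x$, write $x(J)=\sum_{t\in J}x_t$. We use two standard facts about bipartite flows.

- *Hall's condition.* Jobs can be assigned fractionally with loads at most $x_t$ if and only if $D(J)\le x(J)$ for all intervals $J$. This also holds for fractional amounts of jobs.
- *Integrality.* A fractional assignment to slots, or to compartments of slots, with integer capacities can be made integral in polynomial time. Only pairs in its support are used, and a given linear cost does not increase.

An instance has *margin* $\sigma$ if
$$D(J)\le(1-\sigma)\,C\,|J|\qquad\text{for every interval } J \text{ with } |J|\ge1/\sigma .$$
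Feasibility alone implies $D(J)\le C|J|$. A margin of $0.05$, for instance, means that the shipments confined to any 20 or more consecutive slots need at most 95% of their capacity.

We may assume that $1/\sigma\ge2$ is an integer. We may also assume $C\le2n$, since lowering a larger capacity to $2n$ preserves the schedules and the margin.

### 3.3 Analysis of approximability

**Theorem 1.** *Fix $\varepsilon,\sigma>0$. Given a feasible unit instance without unloading times and with margin $\sigma$, a deterministic polynomial-time algorithm finds a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ that uses at most $(1+\varepsilon)C^I$ shuttles. For $C^I=\infty$, it is a PTAS.*

**Theorem 2.** *Fix $\varepsilon>0$. For every feasible unit instance without unloading times, a schedule with the guarantees of Theorem 1 can be found deterministically with $(n+m)^{O(C\log^6(n+m))}$ arithmetic operations.*

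Neither scheme can be made fully polynomial unless P = NP. Indeed, the strongly NP-hard instances of [16, Theorem 3] have $C=3$ and $C^I=\infty$. If the scaling factor in that proof is at least $n$, their windows are either distinct single slots or have length at least $n$. Hence $D(J)\le|J|$, and they have margin $1/2$.

Every feasible unit instance has margin $\varepsilon/2$ once its capacity is raised to $\lceil(1+\varepsilon)C\rceil$, where $\varepsilon\le1$. With such shuttles, Theorem 1 therefore needs no margin assumption. The next result extends this observation to arbitrary sizes. Here, OPT is the optimum of CTSP and $c_{\max}$ is the largest size.

**Theorem 3.** *Fix $\varepsilon>0$. For every feasible CTSP instance without unloading times, one can find in polynomial time a solution that meets all due dates, costs at most $(1+\varepsilon)\mathrm{OPT}$, and uses at most $(1+\varepsilon)C^I$ shuttles. Shuttle loads are at most $(1+\varepsilon)C^V+c_{\max}$, and the stock of hub $h$ stays below $C^H_h+c_{\max}$.*

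*Proof.* Let $1/\varepsilon$ be an integer. Imagine each shipment cut into consecutively numbered unit pieces. Give the shipment the window of its first piece. This window can be computed from partial sums of sizes, and it contains the windows of the other pieces. By Lemma 1, an optimal solution yields a fractional assignment of the shipments to these windows with the same loads and cost.

Put $q=\varepsilon C^V/|S|$ and replace shipment $s$ by $\lceil c_s/q\rceil$ jobs. The fractional assignment puts at most $|S|/\varepsilon+|S|$ jobs into each slot, and it can be made integral. With capacity $|S|/\varepsilon+2|S|$, the jobs thus form an instance with margin $\varepsilon/3$ and optimum at most OPT.

Apply Theorem 1, whose proof covers arbitrary windows and weights. Distribute each shipment in proportion to its jobs. The loads are then at most $(1+2\varepsilon)C^V$. The rounding theorem of Lenstra et al. [12] makes a fractional assignment integral within its support while exceeding each load bound by at most $c_{\max}$.

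At any time, the first piece of each stored shipment is among the first $C^H_h$ pieces not yet picked up. The stock is therefore below $C^H_h+c_{\max}$. Rescaling $\varepsilon$ completes the proof. ∎

## 4 A polynomial scheme for tunnels with a margin

We split the weights into bands and treat each band by dynamic programming. Section 4.1 keeps the number of states polynomial, at the price of small errors. These errors leave an overflow of jobs with long windows, and Section 4.2 shows how to remove it. Section 4.3 combines the bands so that their errors do not accumulate.

### 4.1 Checking loads with few states

A *tester* reads integers $x_1,\dots,x_m\in\{0,\dots,2C\}$ one by one, updates a state in polynomial time, and accepts or rejects. It is *small* if only polynomially many states can occur after each slot.

**Lemma 2.** *Fix an integer $1/\eta\ge1$. Consider $n$ jobs with $D(J)\le2C|J|$ for all $J$. One can construct a small tester and numbers $\nu_t\in[0,\eta C]$ with $\sum_t\nu_t\le\eta n$ such that:*

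*(a) If $x(J)\ge D(J)$ for all $J$, then $x$ is accepted.*

*(b) If $x$ is accepted, then $x(J)+\nu(J)\ge D(J)$ for all $J$.*

*(c) If $x$ is accepted and has fewer than $1/\eta$ positive entries in $J$, then $x(J)\ge D(J)$.*

*Proof.* Condition (c) is enforced by remembering the last $1/\eta$ positive entries with their slots and checking the relevant intervals directly. For (a) and (b), put $\zeta=\eta/40$.

*Rounding the windows.* A dyadic interval has the form $\{i2^k+1,\dots,(i+1)2^k\}$. The *core* of a job is the leftmost longest dyadic interval in its window. If the core has length $\ell$, the window extends beyond it by fewer than $2\ell$ slots on either side. Jobs with the same core form a *group*.

The jobs with core in $J$ have their windows in an interval of at most $5|J|$ slots, so there are at most $10C|J|$ of them. By Hall's condition, all jobs can be assigned to their cores with loads $\mu_t\le10C$. Thus $\mu(J)$ is at least the total size of the groups with core in $J$, which is at least $D(J)$. We set $\nu=4\zeta\mu$.

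Sort a group of size $v$ by left ends and cut it into at most $1/\zeta$ pieces of size at most $\lceil\zeta v\rceil$. Move each left end to the smallest one in its piece. At most $\lceil\zeta v\rceil-1\le\zeta v$ left ends move across any given point. Treat right ends symmetrically. The demand $\tilde D$ of the enlarged windows satisfies
$$D(J)-2\zeta\mu(J)\le\tilde D(J)\le D(J).\tag{1}$$
Jobs of one group with the same enlarged window form a *class*. For each core length, a slot lies in windows of at most five groups. It therefore lies in the windows of at most $a=5\zeta^{-2}(1+\log_2m)$ classes.

*The tester.* Order the classes by right end, breaking ties arbitrarily, and denote this order by $\prec$. Let class $c$ have $v_c$ jobs, and let $q_c$ be the largest power of two not exceeding $\max\{1,\zeta v_c\}$. Then $q_c-1\le\zeta v_c\le2q_c$.

The state holds a backlog $y_c$ for each class, initially zero. Write $Y_c=\sum_{c'\preceq c}y_{c'}$. At slot $t$, the tester takes three steps.

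1. It *releases*, one after another, the classes $e$ whose windows start at $t$. It sets $y_e$ to $v_e$ rounded down to a multiple of $q_e$. It changes the later backlogs so that each sum $\sum_{e\prec c'\preceq c}y_{c'}$ is rounded down to a multiple of $q_e$.
2. It removes $x_t$ units of backlog, or all units if there are fewer, in the order $\prec$.
3. It rejects if $Y_c>0$ for a class $c$ whose window ends at $t$.

Releasing $e$ rounds each $y_c$ with $c\succ e$ up or down to an adjacent multiple of $q_e$. Multiples of $q_e$, including zero, are unchanged. The release increases each $Y_c$ with $c\succeq e$ by an amount between $(1-2\zeta)v_e$ and $v_e$, and leaves the other $Y_c$ unchanged.

Step 2 replaces $Y_c$ by $\max\{0,Y_c-x_t\}$. Hence $Y_c$ is positive after slot $t$ exactly if, for some interval $J$ ending at $t$, its increases during $J$ exceed $x(J)$. For the last class ending at $t$, these increases total between $(1-2\zeta)\tilde D(J)$ and $\tilde D(J)$. This proves (a). It also shows that an accepted $x$ satisfies $x(J)\ge(1-2\zeta)\tilde D(J)$ for every $J$. By (1), this is at least $D(J)-4\zeta\mu(J)$, which proves (b).

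*Counting states.* For a released class $c$, let $\bar q_c$ be the largest $q_e$ among $c$ itself and the classes $e\prec c$ released since. This number does not depend on $x$. Released classes satisfy two invariants:

- (A) $y_c\le\bar q_c\lceil v_c/\bar q_c\rceil$, and hence $y_c\le2\bar q_c/\zeta$.
- (B) If $c'\prec c$ and $y_{c'}>0$, then $\min\{\bar q_c,\bar q_{c'}\}$ divides $y_c$.

Step 2 preserves both, since a backlog that it reduces becomes either zero or the first positive one. Now consider the release of $e$. Both invariants hold for $c=e$, and nothing changes for $c\prec e$.

Let $c\succ e$. The bound in (A) does not decrease and becomes a multiple of $q_e$, so rounding cannot exceed it. Invariant (B) holds for $c'=e$, because $q_e$ divides the new $y_c$. Any other positive $y_{c'}$ was positive before. If $d$ is the old minimum in (B), the new $y_c$ is divisible by $\max\{d,q_e\}$. The new minimum is a power of two no larger than this, so (B) is preserved.

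After a given slot, there are at most $2^a$ choices for the classes $c_1\prec\dots\prec c_k$ with positive backlog. Put $r_0=1$ and $r_i=\max\{r_{i-1},\bar q_{c_i}\}$. By (A) and (B), the number of possible values of $y_{c_i}$ is at most
$$\frac{2}{\zeta}\cdot\frac{\bar q_{c_i}}{\min\{\bar q_{c_i},r_{i-1}\}}=\frac2\zeta\cdot\frac{r_i}{r_{i-1}}.$$
The product telescopes, and $r_k\le n$. There are thus at most $n(4/\zeta)^a$ backlog vectors, which is polynomial. ∎

### 4.2 Removing overflow

For a set $F$ of slots and an integer $\Gamma\ge1$, let $F^\Gamma$ be the union of all intervals $J$ with $|J|\le\Gamma|J\cap F|$. This set contains $F$ and grows with $F$. A minimal family of these intervals covering $F^\Gamma$ covers no slot more than twice, so
$$|F^\Gamma|\le2\Gamma|F|.\tag{2}$$
Moreover, the definition gives
$$|J|\ge\Gamma|J\cap F|\quad\text{if } J \text{ contains or is adjacent to a slot outside } F^\Gamma.\tag{3}$$

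We first remove overflow at the price of a constant factor. We then confine that factor to a cheap sample of slots.

**Lemma 3.** *Suppose an instance admits a schedule and has margin $\tau$, where $1/\tau$ is an integer. From an assignment $A$ with loads at most $2C$, one can compute in polynomial time a schedule of cost at most $4Z(A)/\tau$.*

*Proof.* Put $\Gamma=2/\tau$, and let $F_w$ be the set of slots with reach at least $w$ under $A$. Restrict the window of job $j$ to the maximal interval of $F_{w_j}^\Gamma$ that contains $A(j)$. By (2), every schedule within the restricted windows costs at most $\int_0^\infty|F_w^\Gamma|\,dw\le2\Gamma Z(A)$.

We check Hall's condition for an interval $J$. Call a job *new* if its restricted window lies in $J$ but its original window does not. If there is no new job, the condition holds because $D(J)\le C|J|$.

Otherwise, let $w$ be the least weight of a new job. The window of that job was cut at a slot outside $F_w^\Gamma$, so (3) gives $|J|\ge\Gamma|J\cap F_w|\ge\Gamma$. Since $A$ puts all new jobs into $J\cap F_w$, there are at most $2C|J|/\Gamma=\tau C|J|$ of them. The margin leaves room for these. ∎

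**Lemma 4.** *For every $\alpha\in(0,1)$ there is an integer $k_0$ with the following property. Let $B_1,\dots,B_q$ be finite nonempty sets. For each interval $\Lambda\subseteq\{1,\dots,q\}$, let $f_\Lambda$ map their union to $[0,1]$, with average $\bar f_{\Lambda,i}$ on $B_i$. In polynomial time one can choose $t_i\in B_i$ such that*
$$\sum_{i\in\Lambda}\bigl(f_\Lambda(t_i)-\bar f_{\Lambda,i}\bigr)\le2\alpha|\Lambda|\qquad\text{whenever }|\Lambda|\ge k_0.$$

*Proof.* Put $\Phi_0=0$. For $i=1,2,\dots$, choose $t_i$ to minimize
$$\Phi_i=\sum_{\Lambda\ni i}|\Lambda|^{-2}\exp\Bigl(4\alpha\sum_{l\in\Lambda,\ l\le i}\bigl(f_\Lambda(t_l)-\bar f_{\Lambda,l}-\alpha\bigr)\Bigr).$$
Hoeffding's lemma [11] states that $\mathbb E\,e^{z(X-\mathbb EX)}\le e^{z^2/8}$ for $X\in[0,1]$. A uniformly random $t_i$ therefore multiplies each term by at most $\theta=e^{-2\alpha^2}$ in expectation.

The intervals starting at $i$ have total initial value at most $\sum_kk^{-2}<2$. Hence $\Phi_i\le\theta(\Phi_{i-1}+2)$, with room to spare for finite precision. By induction, $\Phi_i\le2/(1-\theta)$. Taking $i=\max\Lambda$ bounds the sum in the lemma by
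$$\alpha|\Lambda|+\frac1{4\alpha}\ln\frac{2|\Lambda|^2}{1-\theta}.$$
This is at most $2\alpha|\Lambda|$ for large $|\Lambda|$. ∎

**Lemma 5.** *For all $\sigma,\beta>0$ there are positive integers $\kappa$, $K$, and $1/\delta$, with $\kappa$ depending only on $\sigma$, such that the following holds. Let the jobs of an instance with margin $\sigma$ be divided into two sets. Let $M$ be a schedule of the first set. Let $O$ be an assignment of the second set with loads at most $\delta C$, and let all its windows have at least $K$ slots. Then one can compute in polynomial time a schedule of all jobs that agrees with $M$ outside a set of slots on which it costs at most $\beta Z(M)+\kappa Z(O)$.*

*Proof.* Put $\alpha=\sigma/10$, take $k_0$ from Lemma 4, and let $k_1=\max\{k_0,2/\alpha\}$. Choose a multiple $b$ of $1/\alpha$ with $b\ge4k_1/(\alpha\beta)$. Set
$$\kappa=8k_1,\qquad K=(k_1+2)b,\qquad\delta=\alpha/(3b).$$
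We may assume that $O$ is nonempty, so $m\ge K$.

*The sample.* Divide the slots into blocks of length $b$ and a final remainder of fewer than $b$ slots. Let $B_i$ consist of the $(1-\alpha)b$ slots of block $i$ with least reach under $M$.

For an interval $\Lambda$ of block indices, let $J_\Lambda$ be the union of these blocks, extended by $b$ slots on each side as far as slots exist. Let $Cf_\Lambda(t)$ count the jobs that $M$ puts into $t$ and whose windows lie in $J_\Lambda$.

By the margin, the averages of $f_\Lambda$ over the blocks in $\Lambda$ sum to at most $(1-\sigma)(|\Lambda|+2)$. Passing from a block to $B_i$ raises an average by at most $\alpha$. Lemma 4 thus gives sample slots $t_i$ with
$$\sum_{i\in\Lambda}f_\Lambda(t_i)\le(1-\sigma+4\alpha)|\Lambda|\qquad\text{for }|\Lambda|\ge k_1.\tag{4}$$

*The sample instance.* Keep only the sample slots. Take all jobs of $O$ and the jobs that $M$ puts into the sample, and restrict their windows to the sample. A job whose restricted window lies in $\{t_i:i\in\Lambda\}$ has its original window in $J_\Lambda$.

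Every window of $O$ contains $k_1$ complete blocks. For $|\Lambda|<k_1$, only jobs of $M$ therefore contribute to the demand, and they fit. For $|\Lambda|\ge k_1$, the jobs of $O$ contribute at most $\delta C|J_\Lambda|\le\alpha C|\Lambda|$. By (4), the demand is then at most $(1-\sigma/2)C|\Lambda|$. So the sample instance admits a schedule and has margin $1/k_1$.

Move each job of $O$ to the nearest sample slot in its window. A sample slot receives jobs from at most $3b$ slots, so its load is at most $2C$. Each slot sends jobs to at most two sample slots. Under $M$, the reach of $t_i$ is at most $1/(\alpha b)$ times the cost of its block. We thus have an assignment of the sample instance with cost at most $Z(M)/(\alpha b)+2Z(O)$. Lemma 3 turns it into a schedule that costs at most $4k_1$ times as much. ∎

### 4.3 Dynamic programming over weight bands

Let $\varepsilon\le1/8$. Take $\kappa,K,\delta$ from Lemma 5 with $\beta=\varepsilon^2$, and put
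$$\Gamma=\frac{2K+2+3/\delta}{\sigma},\qquad\gamma=\frac{\varepsilon^2}{26\,\Gamma\kappa}.$$
A job is *long* if its original window has at least $K$ slots, and *short* otherwise. Fix an optimal schedule $A^*$.

*Preparing the jobs.* Replace each job by $3/\delta$ copies and multiply $C$ by $3/\delta$. The margin and $A^*$ carry over, and $E=\delta C/3$ is now an integer. A schedule of the copies is a fractional schedule of the original jobs. By integrality, it can be converted without raising any reach.

*Preparing the weights.* Since $w_{\max}\le\mathrm{OPT}\le nw_{\max}$, we can guess a number $G\in[\mathrm{OPT},2\,\mathrm{OPT}]$ in $O(\log n)$ trials. Raise every weight to at least $\varepsilon G/N$, and then to the next power of $1+\varepsilon$.

Choose an integer $g$ with $(1+\varepsilon)^{-g}\le\gamma$, and put $L=g\lceil(1+\varepsilon)^g/\varepsilon\rceil$. For an offset $o\in\{0,\dots,L-1\}$, raise each exponent that lies less than $g$ below a number $o+iL$ to that number. This rule is monotone. Averaged over the offsets, it increases each weight by a factor of at most $1+\varepsilon$.

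For some guess and offset, the new cost $V$ of $A^*$ therefore satisfies
$$V\le(1+2\varepsilon)(1+\varepsilon)^2\,\mathrm{OPT}\le2\,\mathrm{OPT},\qquad w_{\min}\ge\frac{\varepsilon V}{2N}.\tag{5}$$
We analyze this choice.

A *band* consists of the weights with exponents in $[o+iL,\,o+(i+1)L)$. Number the nonempty bands $1,\dots,p$ from heavy to light. Let $\omega_k$ be the largest weight in band $k$, and put $\omega_{p+1}=0$. A band has at most $L$ weights, and their ratios are at most $\rho=(1+\varepsilon)^L$. Moreover, $\omega_{k+1}$ is at most $\gamma$ times any weight in band $k$. If $V_k$ is the cost of $A^*$ restricted to band $k$, a geometric sum in each slot gives
$$\sum_kV_k\le V/(1-\gamma).\tag{6}$$

*Stages.* The algorithm runs stages $1,\dots,p$. Each stage *freezes* some slots together with their jobs. Let $F_k$ be the set of slots frozen after stage $k$, with $F_0=\emptyset$. The other slots are *open*. The following invariant holds before stage $k$:

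> (∗) All remaining jobs belong to bands $k,\dots,p$. They can be assigned to open slots so that each slot gets at most $C$ short jobs and at most $C+E$ jobs in total.

Earlier decisions may conflict with $A^*$. The next lemma confines the conflict to the set $Q_k=F_{k-1}^\Gamma$.

**Lemma 6.** *If (∗) holds, the assignment in (∗) can be chosen so that, outside $Q_k$, it coincides with $A^*$ restricted to the remaining jobs.*

*Proof.* Write $F=F_{k-1}$. Consider a maximal interval of $Q_k$ and the remaining jobs that $A^*$ puts into it. Restrict their windows to this interval. Give each open slot a compartment of size $C$ for all jobs and one of size $E$ for long jobs.

For a set $X$ of these jobs, let $J$ be the union of their restricted windows. Let $J_{\rm long}$ be the corresponding union for the long jobs of $X$. By Hall's theorem, it suffices to show
$$|X|\le C|J\setminus F|+E|J_{\rm long}\setminus F|,\tag{7}$$
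and we may assume that $J$ is an interval. If no window in $X$ was shortened, (7) follows from (∗).

Otherwise, (3) gives $|J|\ge\Gamma f$, where $f=|J\cap F|$. Since $A^*$ puts $X$ into $J$, we have $|X|\le C|J|$. This proves (7) if $E|J_{\rm long}\setminus F|\ge Cf$.

In the remaining case, $f\ge1$ and $|J_{\rm long}|\le(1+3/\delta)f$. There are at most $C|J_{\rm long}|$ long jobs in $X$, because $A^*$ puts them into $J_{\rm long}$. The original windows of the short jobs extend beyond $J$ by fewer than $K$ slots on each side. By the margin,
$$|X|\le C(1+3/\delta)f+(1-\sigma)C(|J|+2K)\le C(|J|-f).$$
The last step uses $\sigma|J|\ge(2K+2+3/\delta)f$. So (7) holds again. ∎

*The dynamic program of stage $k$.* Delete the frozen slots from the line and from all windows. Windows remain intervals. Call a job *light* if its band is later than $k$. The *type* of a job records whether it is short or long, and either its weight in band $k$ or that it is light. There are at most $2L+2$ types.

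Fix an integer $1/\eta\ge7L\rho/(\gamma\delta)$. For each long type, use the tester of Lemma 2, which applies by (∗). For each short type, test Hall's condition exactly by serving the earliest deadlines first. This tester stores at most $K$ backlog counts, so it is small.

A *plan* consists of integers $x^i_t\ge0$, for all types $i$ and open slots $t$, such that:

- each vector $x^i$ is accepted by the tester of its type;
- in each slot, the entries of short types sum to at most $C$;
- in each slot, all entries sum to at most $C$, or to at most $C+E$ if the slot is in $Q_k$;
- at most $N$ slots outside $Q_k$ have a positive entry for band $k$.

Each slot pays the largest weight of band $k$ for which it has a positive entry. Light jobs are free. Scanning the slots while storing all tester states and one counter finds a cheapest plan in polynomial time. By Lemma 6 and Lemma 2(a), a plan exists, and the cheapest one costs at most
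$$\hat V_k=V_k+z_k,\qquad\text{where }z_k=\omega_k|Q_k|.$$
Let $G_k$ be the set of slots in which this plan has a positive entry for band $k$.

*From the plan to an assignment.* Put $\theta=E/(2L)$, so that $\eta C\le\theta$. For each long type $i$ of band $k$, mark every $(1/\eta)$-th slot with $x^i_t>0$. Also mark each slot at which the running sum of $\nu^i$ reaches or passes a new positive multiple of $\theta$. Let $R_k$ be the set of marked slots.

Suppose $x^i$ violates Hall's condition on $J$. By Lemma 2(c), $J$ contains $r\ge1$ marked slots. Hence $\nu^i(J)\le\theta(r+1)\le rE/L$. By Lemma 2(b), an extra capacity of $E/L$ in each marked slot suffices for type $i$. An extra capacity of $E$ in every open slot suffices for the light long type.

By integrality, we can assign all remaining jobs to the following compartments:

- one of size $x^i_t$ for each type $i$ and slot $t$;
- one of size $E$ in each slot of $R_k$, for long jobs of band $k$;
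- one of size $E$ in each open slot, for light long jobs.

Few slots are marked. We have $|G_k|\le\rho\hat V_k/\omega_k$, and band $k$ has at most $C\rho V_k/\omega_k$ jobs. Therefore
$$\omega_k|R_k|\le\eta L\rho\hat V_k+\eta C\rho V_k/\theta\le7\eta L\rho\hat V_k/\delta\le\gamma\hat V_k.\tag{8}$$

*Freezing.* Set $F_k=Q_k\cup G_k\cup R_k$. All jobs of band $k$ are now frozen. Each slot that stays open has at most $C$ jobs in its plan compartments and at most $E$ further long jobs. So (∗) holds for the next stage.

In each newly frozen slot, the *main schedule* $M$ receives as many jobs from the plan compartments as fit into capacity $C$, short jobs first. All other jobs of the slot go to the *overflow* $O$. These jobs are long, and there are at most $3E=\delta C$ of them. No slot is frozen twice, so overflow does not accumulate over the stages.

*Proof of Theorem 1.* After stage $p$, every job is in $M$ or $O$. By (2), (8), and the gap between bands,
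$$\omega_{k+1}|F_k|\le z_{k+1}\le2\Gamma\omega_{k+1}\bigl(|Q_k|+|G_k|+|R_k|\bigr)\le6\Gamma\gamma\hat V_k,$$
where $z_1=z_{p+1}=0$. Summing and using (6) gives $\sum_k\hat V_k\le2V$ and $\sum_kz_k\le12\Gamma\gamma V$.

In the slots frozen at stage $k$, the main schedule costs at most $\hat V_k+\omega_{k+1}|F_k|$. The overflow costs at most $\omega_k|Q_k|+\omega_k|R_k|+\omega_{k+1}|F_k|$. Consequently,
$$Z(M)\le(1+26\Gamma\gamma)V\le(1+\varepsilon^2)V,\qquad Z(O)\le26\Gamma\gamma V=\varepsilon^2V/\kappa.$$
Apply Lemma 5. The slots that it changes cost at most $3\varepsilon^2V$, so the final schedule costs at most $(1+4\varepsilon^2)V$.

This schedule uses only changed slots and slots of $F_p$. Since $|G_p\setminus Q_p|\le N$ and $\omega_p(|Q_p|+|R_p|)\le\varepsilon^2V$, it uses at most $N+4\varepsilon^2V/w_{\min}$ slots. By (5), this is at most $(1+8\varepsilon)N$.

We run the algorithm for all guesses and offsets, and return the cheapest schedule within this slot bound. By (5), its cost is $(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ proves the theorem. ∎

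## 5 A quasi-polynomial scheme for tunnels without a margin

Without a margin, a long interval may have no room for even one misplaced job. We therefore measure errors against the slack of each interval. The algorithm divides the instance recursively, and the main task is to find a division whose errors are small in this sense for all intervals at once.

Subinstances may contain *proxy slots*. A proxy has a quota for each weight, accepts at most that many jobs of the weight, and costs nothing. Its capacity is the sum of its quotas. If $u(J)$ is the total capacity of $J$, the *slack* of $J$ is
$$s(J)=u(J)-D(J).$$
The empty interval has slack zero. For intersecting intervals, counting windows gives
$$s(J\cup J')+s(J\cap J')\le s(J)+s(J').\tag{9}$$
All subinstances will have at most $n$ jobs and at most $m$ slots, each of capacity at most $2n$. Hence $s(J)<2^\lambda$ for $\lambda=\lceil\log_2(2mn+1)\rceil$.

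### 5.1 Choosing an interval

Two intervals *cross* if they intersect and neither contains the other. We say that $J'$ *undercuts* $J$ if they cross and
$$2s(J')<s(J\cap J')<s(J).$$
An interval is *stable* if no interval undercuts it. In an instance with $m'$ slots, put $\Delta=\lfloor m'/(2\lambda+4)\rfloor$, and call $J$ *balanced* if $\Delta\le|J|\le m'-\Delta$.

**Lemma 7.** *Every instance that admits a schedule and has $m'\ge6\lambda+12$ slots contains a stable balanced interval.*

*Proof.* All slacks are nonnegative. Take consecutive blocks of $\Delta$ slots, numbered $-(\lambda+2),\dots,-1,1,\dots,\lambda+2$ from left to right. An interval has *order* $i$ if it contains block $-i$ and ends before block $i$, or if it contains block $i$ and begins after block $-i$. Block $-1$ has order 1.

Let $J_0$ have order $i\le\lambda$. We find either a stable balanced interval or an interval of order $i+1$ with slack below $s(J_0)/2$. This suffices: after $\lambda$ halvings we have a balanced interval of slack zero, which is stable.

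By symmetry, let $J_0$ contain block $-i$. Let $t$ be the first slot of that block. Start with $J=J_0$. While some $J'$ undercuts $J$, proceed as follows.

1. If $J'$ extends to the left of $J$, replace $J$ by $J\cup J'$.
2. If $J'$ extends to the right and contains $t$, replace $J$ by $J\cap J'$.
3. If $J'$ extends to the right and begins after $t$, replace $J$ by $J\cup J'$.

Each step keeps block $-i$ in $J$. Each step also decreases $s(J)$, by (9) and the definition of undercutting. Only step 3 moves the right end.

From the first use of step 3 onward, we maintain an interval $U$. It begins after $t$, contains the right end of $J_0$, ends where $J$ ends, and has $s(U)<s(J_0)/2$. In step 3, if $U$ is not yet defined or $J'$ begins no later than $U$, take $U=J'$. Otherwise, $U\cap J'=J\cap J'$, so (9) gives $s(U\cup J')<s(U)$, and we replace $U$ by $U\cup J'$.

If $J$ reaches the last slot of block $i+1$, then $U$ has order $i+1$. If it does not, the process ends with a stable interval that contains block $-i$ and misses block $i+2$. This interval is balanced. ∎

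### 5.2 Dividing an instance

Let $1/\eta$ be a positive integer, to be fixed in Section 5.3. A *division* at a balanced interval $J=[a,b]$ creates two subinstances. The *inner* one has the slots of $J$. The *outer* one has all other slots and one proxy in place of $J$. Jobs are distributed as follows.

- Jobs with windows in $J$ go inside. Jobs with windows disjoint from $J$ go outside.
- Jobs whose windows strictly contain $J$ go outside, and their windows include the proxy. For each weight, the quota of the proxy is at most the number of these jobs. The inner instance gets one *dummy job* with window $J$ and the corresponding weight for each unit of quota.
- A job whose window $W$ crosses $J$ is either *selected* and goes inside with window $W\cap J$, or goes outside with window $W\setminus J$.

We restrict the selections, separately for each weight and each end of $J$. We describe the left end; the right end is symmetric.

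Sort the jobs that cross this end by the right ends of their windows, with ties broken in a fixed way. Suppose $y$ of them are to be selected. Call a rank $k\in\{1,\dots,y\}$ a *pivot* if the pair
$$\bigl(\lfloor\log_{1+\eta}k\rfloor,\ \lfloor\log_{1+\eta}(y-k)\rfloor\bigr)$$
differs from the pair for $k-1$, where $\log0=-\infty$. There are $O(\eta^{-1}\log n)$ pivots, including $1$ and $y$.

A selection is specified by $y$ and by the selected jobs that have pivot ranks. Between the jobs of consecutive pivot ranks $k<k'$, we select the $k'-k-1$ jobs with the latest left ends.

Finally, we *stretch* a few inner windows. For each multiple $i$ of $1/\eta$ with $1\le i\le y/2$, the selected job of rank $i$ receives the right end of the selected job of rank $y+1-i$. At most $\eta y$ jobs are stretched.

For an interval $J'$, let $\mathrm{err}(J')$ count the stretched jobs whose windows lay in $J'$ before the division and whose inner windows do not. A division is *admissible* if
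$$\mathrm{err}(J')\le4\eta\,s(J')\qquad\text{for all }J'.\tag{10}$$

**Lemma 8.** *Let $A$ be a schedule and $J$ a stable balanced interval. Some admissible division at $J$ has inner and outer schedules that reproduce the number of jobs of each weight that $A$ puts into each slot.*

*Proof.* Let the quotas count the jobs that $A$ puts into $J$ and whose windows strictly contain $J$. These jobs go to the proxy, and dummies take their places.

For one weight, let $Y$ be the set of jobs that cross the left end and that $A$ puts into $J$. Use the selection $Y'$ with $y=|Y|$ and the same pivot jobs as $Y$.

Between two pivot jobs, the jobs outside $Y'$ have the earliest left ends. They can therefore take the places that $A$ gives to the jobs outside $Y$.

For a slot $t$, let $f$ and $f'$ count the jobs of $Y$ and $Y'$ whose unstretched windows end by $t$. The two sets have the same pivot jobs, so $f$ and $f'$ give the same pair of rounded logarithms. Thus
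$$|f-f'|\le\eta\min\{f,f',y-f,y-f'\}.\tag{11}$$
Exactly $\lfloor\eta\min\{f',y-f'\}\rfloor$ right ends are stretched from at most $t$ to beyond $t$. By (11), at most $f$ inner windows of $Y'$ end by $t$ after stretching. This holds for every $t$, so $Y'$ can take the places of $Y$. Doing the same for all weights and both ends gives the two schedules.

It remains to prove (10). The error is zero unless $J'$ crosses $J$. By symmetry, let $J'=[a',t]$ with $a'<a\le t<b$. Only jobs crossing the left end contribute. Let $n_1$ and $n_2$ be the sums of $f$ and of $y-f$ over all weights. By (11),
$$\mathrm{err}(J')\le2\eta\min\{n_1,n_2\}.$$

Under $A$, the slack of an interval equals its idle capacity plus the number of jobs in it whose windows leave it. The $n_1$ jobs lie in $J\cap J'$ and their windows leave it, so
$$n_1\le s(J\cap J').$$
Every job and every idle unit contributes a nonnegative amount to $s(J)+s(J')-s(J\cap J')$, and each of the $n_2$ jobs contributes one. Hence
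$$n_2\le s(J)+s(J')-s(J\cap J').$$
Since $J$ is stable, either $s(J\cap J')\le2s(J')$ or $s(J\cap J')\ge s(J)$. In both cases, $\min\{n_1,n_2\}\le2s(J')$. ∎

### 5.3 Recursion and repair

*Proof of Theorem 2.* Let $\varepsilon\le1$. Raise every weight to at least $\varepsilon w_{\max}/n$, and then to the next power of $1+\varepsilon$. This leaves $O(\log n)$ weights. The new optimum $V$ is at most $(1+\varepsilon)^2\,\mathrm{OPT}$.

*The recursion.* A *placement* puts every job into a slot and respects capacities and quotas, but it may violate windows. The recursion receives a subinstance and a budget for its number of nonempty ordinary slots.

If there are fewer than $6\lambda+12$ slots, it finds an optimal schedule by enumerating the loads of each weight in each slot and solving matching problems. Otherwise, it tries all admissible divisions and all ways to share the budget, and solves both subinstances. It merges their placements by letting the jobs at the proxy replace dummies of the same weight. Unused dummies are dropped. It returns the cheapest result, or reports failure if there is none.

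A division of $m'$ slots leaves at most $m'-\Delta+1\le(1-1/(6\lambda+12))m'$ slots in either part. The depth is therefore bounded by some integer $h=O(\log^2(n+m))$. Put
$$\beta=\frac{\varepsilon}{3C},\qquad\frac1\eta=\Bigl\lceil\frac{8h}\beta\Bigr\rceil.$$
Each call tries $(n+m)^{O(\eta^{-1}\log^2(n+m))}$ choices. Raising this to the power $h$ gives the stated running time. By Lemmas 7 and 8 and induction, the recursion returns a placement of cost at most $V$ that uses at most $N$ slots.

*Violations.* Let $v(J')$ count the jobs with windows in $J'$ that are placed outside $J'$. We claim that a call with at most $i$ levels of divisions returns a placement with
$$v(J')\le\bigl((1+4\eta)^i-1\bigr)s(J')\qquad\text{for all }J'.\tag{12}$$
This holds for subinstances that are solved exactly.

For a division at $J$, put $J'_{\rm in}=J'\cap J$. Let $J'_{\rm out}$ be $J'\setminus J$, together with the proxy if $J\subseteq J'$. With $\mathrm{err}(J')$ exceptions, each job with window in $J'$ gets a window in $J'_{\rm in}$ or in $J'_{\rm out}$. If it is placed in that interval, it lies in $J'$ after merging. When $J\subseteq J'$, the capacity of the proxy is offset by the demand of the dummies. Therefore
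$$v(J')\le v_{\rm in}(J'_{\rm in})+v_{\rm out}(J'_{\rm out})+\mathrm{err}(J'),$$
$$s_{\rm in}(J'_{\rm in})+s_{\rm out}(J'_{\rm out})\le s(J')+\mathrm{err}(J').$$
Together with (10), these inequalities prove (12) by induction. Since $(1+4\eta)^h-1\le e^{\beta/2}-1\le\beta$, the final placement satisfies $v(J')\le\beta s(J')$ for all $J'$.

Few jobs are misplaced. A dummy's window always consists of all slots of its subinstance, so dummies are never selected. Each original job belongs to at most one subinstance at each depth. At most a fraction $h\eta$ of the original jobs of each weight are therefore ever stretched. All other jobs end up in their windows.

*Repair.* For each job placed in its window, fix a fraction $1-\beta$ in its current slot. Hall's condition for the remaining amounts on $J'$ holds if
$$(1-\beta)\,e(J')\le s(J'),$$
where $e(J')$ counts the jobs placed in $J'$ whose windows do not lie in $J'$. The placement respects capacities, so
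$$e(J')\le C|J'|-\bigl(D(J')-v(J')\bigr)\le(1+\beta)s(J').$$
The fixed fractions thus extend to a fractional schedule.

Put $W=\sum_jw_j$, and charge $w_j/W+1/n$ for moving job $j$ out of its current slot. The fractional schedule has total charge at most $2\beta+2h\eta\le3\beta$. A minimum-cost flow gives an integral schedule with no larger charge.

The moved jobs have total weight at most $3\beta W$, and there are at most $3\beta n$ of them. Since $W\le CV$ and $n\le CN$, they add at most $\varepsilon V$ to the cost and at most $\varepsilon N$ slots. Rescaling $\varepsilon$ completes the proof. ∎

## 6 Conclusions

For unit loads and no unloading times, the occupation time of a cargo tunnel can be brought arbitrarily close to its minimum without violating a due date, a shuttle capacity, or a hub capacity. Polynomial time suffices if the tunnel has a fixed margin. Quasi-polynomial time suffices without a margin if the shuttle capacity is polylogarithmic. The exponents are large, so these results establish what can be guaranteed and are not substitutes for the solvers of [16].

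The proofs also show what spare capacity is worth to a planner. By Lemma 5, a small overflow of shipments with long windows can be absorbed by reloading a sparse sample of shuttles, even if the current plan fills long stretches of the timetable.

Three questions remain open for unit loads. The first is whether a scheme exists when shuttles are large and there is no margin. The second is whether Theorem 2 can be made polynomial for fixed capacity. The third is whether a finite limit $C^I$ can be met exactly. Positive unloading times are outside our results, and because feasibility is then NP-hard, a general guarantee for them will have to relax some constraint.
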